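\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\bo}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\bs{\epsilon}}
\newcommand{\del}{\bs{\delta}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{result}{Result}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Efficiency Bounds for Clustered Multivariate Data\\
under Pairwise Distributional Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric tests for clustered data can be derived under a null hypothesis
that restricts only pairs: the clusters are independent, and any two members
of a cluster have the same joint distribution. We ask how much power this
hypothesis leaves when each cluster has its own random location and scale.
For bounded cluster sizes and a regular spherical error density, we find the
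infimum of the asymptotic power envelope over the distributions of these
cluster effects. If the treatment effects are proportional to the cluster
scale, it is the power of a weighted within-cluster spatial rank test, for
every such density. If they are common shifts, inverse norm signs replace
spatial signs in three or more dimensions, and in one or two dimensions the
infimum is the level of the test. We also show that, up to an arbitrarily
small probability, the hypothesis restricts the shape of a cluster only
through the spatial signs of pairwise differences. As a consequence the
within-cluster permutation test based on means can have size one for any
number of clusters. For two groups, effects proportional to the scale and a
fixed number of clusters, we obtain the exact limit of the maximin power as
the clusters grow.

\vspace{10pt}\noindent\textbf{Key words and phrases:}
clustered data; pairwise exchangeability; permutation tests; semiparametric
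efficiency; spatial ranks.
\end{abstract}

\section{Introduction}

Sign and rank methods for clustered data are available both for univariate
responses (Rosner, Glynn and Lee 2003; Datta and Satten 2005) and for
multivariate ones (Larocque 2003; Larocque, Nevalainen and Oja 2007).
Nevalainen, Larocque, Oja and P\"orsti (2010), henceforth NLOP, placed such
methods in a common semiparametric model. A distinctive feature of that model
is that it says nothing about three or more members of a cluster. Equality of
the pairwise distributions is enough for their variance formulas and, with
bounded cluster sizes, for their limit theorems. Here we ask what the best
test valid in this model can achieve, and whether the model also supports the
permutation tests that NLOP propose for small samples.

Let $\bo y_{ki}\in\R^p$ be member $i$ of cluster $k$, where
$i=1,\ldots,m_k$, $k=1,\ldots,d$ and $n=\sum m_k$. Write
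$\bo S(\bo y)=\bo y/\|\bo y\|$ for the spatial sign, with
$\bo S(\bo 0)=\bo 0$. We evaluate power in a mixed model in which cluster $k$
has a random location $\bo a_k$ and a random scale $s_k$, and the errors have
a regular spherical density $f$. The findings are as follows.

\begin{itemize}
\item[(a)] Let $d\to\infty$ with bounded cluster sizes, and let the treatment
effects be proportional to $s_k$. A weighted test based on within-cluster
spatial ranks has the same power for all distributions of $(\bo a_k,s_k)$.
As that distribution becomes diffuse, the advantage of the best valid test
over the rank test vanishes. This holds for every such $f$, and even though
the competitor may be tailored to the alternative.

\item[(b)] In the same setting, let the effects be common shifts, as in NLOP.
For $p\ge3$ the corresponding bound is given by the score
$\bo y/\|\bo y\|^2$. For $p\le2$ the limiting efficiency of the best valid
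test is zero. With bivariate normal errors and clusters of size $m$,
efficiency $(m-2)/(m-1)$ is attainable if the null hypothesis is
strengthened to exchangeability.

\item[(c)] For two balanced groups and any $d$, the permutation test of NLOP
with the identity score has size one at nominal level $0.05$ as soon as
$m\ge\max(8,p+2)$, $p\ge2$. With the spatial rank score its size tends to one
as $m\to\infty$.

\item[(d)] For two balanced groups and effects proportional to $s_k$, no
valid test can guarantee power above $\alpha\Lambda^d$ over all distributions
of the cluster effects. Here $\Lambda$ is explicit and does not depend on
$m$, and the bound is sharp as $m\to\infty$.
\end{itemize}

Ranking within blocks goes back to Friedman (1937) and van Elteren (1960),
and the spatial version is due to M\"ott\"onen, H\"usler and Oja (2003). The
inverse norm sign was used by Feng, Liu and Ma (2021) for high-dimensional
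independent data. What is new here is the optimality of these statistics. The
closest precedent we know is the optimality of the sign test for
heterogeneous matched pairs (Lehmann and Romano 2005), which concerns $m=2$.
For larger blocks, classical theory ties the optimal score to the error
density.

Hansen and Lee (2019) give limit theorems under unrestricted dependence
within clusters. Kojevnikov and Song (2023) show that a mean cannot be
consistently discriminated from a single cluster. These papers neither impose
equal pairwise distributions nor give an efficiency bound. Permutation tests
are known to lose their level when only a parameter is equal across groups
(Chung and Romano 2013), and pairwise independence is known not to imply a
central limit theorem (Janson 1988). Our proofs combine projection onto a sum
space, as in Bickel, Ritov and Wellner (1991), with the averaging idea of the
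Hunt--Stein theorem (Bondar and Milnes 1981). The main additional steps are a
classification of equivariant pairwise statistics and a way to make nearly
equal pairwise distributions exactly equal.

Section~\ref{s:model} describes the model. Section~\ref{s:many} proves (a)
and (b), and section~\ref{s:few} proves (c) and (d). Numerical values for
normal errors are given in section~\ref{s:eff}.

\section{A Semiparametric Location-Scale Model}\label{s:model}

All clusters have at least two members. The null hypothesis is that of NLOP
for the several samples problem.

\begin{assumption}Null hypothesis.
\begin{itemize}
\item[(D1)] All $\bo y_{ki}$ have the same distribution.
\item[(D2)] All ordered pairs $(\bo y_{ki},\bo y_{kj})$, $i\ne j$,
$k=1,\ldots,d$, have the same distribution.
\item[(D3)] The clusters are mutually independent.
\end{itemize}
\end{assumption}

Fix $0<\alpha<1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The \emph{size} of
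a possibly randomized test is the supremum of its rejection probability under
(D1)--(D3). The test is \emph{valid} if its size is at most $\alpha$. The
distribution of one cluster is \emph{pairwise exchangeable} if it satisfies
(D2).

Let $\bo x_{ki}$ be the indicator vector of membership in one of $c$ groups,
let $\bs\Delta_0$ be a fixed $p\times c$ matrix, and put
$\del_{ki}=\bs\Delta_0\bo x_{ki}$. The local alternatives are
\begin{equation}\label{e:alt}
\bo y_{ki}=\bo a_k+s_k\eps_{ki}+n^{-1/2}s_k^{1-\lambda}\del_{ki},
\qquad \lambda\in\{0,1\}.
\end{equation}
The pairs $(\bo a_k,s_k)\in\R^p\times(0,\infty)$ are i.i.d.\ from $G$, and
the $\eps_{ki}$ are i.i.d.\ from $f$, independently of them. For $\lambda=1$
the effects are common shifts. For $\lambda=0$ they are constant in units of
the cluster scale. Both cases give the additive mixed model when $s_k=1$. We
call $(m_k,\del_{k1},\ldots,\del_{km_k})$ the \emph{layout} of cluster $k$.

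\begin{assumption}\label{a:alt}Conditions on the alternatives.
\begin{itemize}
\item[(A1)] The density $f$ is spherical, positive, bounded and continuous,
and has finite Fisher information, that is, $\sqrt f$ has a square integrable
weak gradient.
\item[(A2)] The cluster sizes are at most $\bar m$, and the proportion of
clusters with each layout converges as $d\to\infty$.
\item[(A3)] $E_G(s^{-2\lambda})=1$.
\end{itemize}
\end{assumption}

Write $\bo L=-\nabla f/f$. Condition (A3) is empty for $\lambda=0$. For
$\lambda=1$ it requires $E(s^{-2})<\infty$ and fixes the unit of measurement,
so that an observer who knows all $(\bo a_k,s_k)$ has the same information
for every $G$.

We use $\|\cdot\|$ also for the total variation norm of a signed measure. By
(A3), $d\widetilde G=s^{-2\lambda}dG$ is a probability measure. Let
$\widetilde G^{\bo b,t}$ be its image under
$(\bo a,s)\mapsto(\bo a+s\bo b,st)$. A sequence $G_r$ satisfying (A3) is
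called \emph{diffuse} if
\begin{equation}\label{e:diffuse}
\|\widetilde G_r^{\bo b,t}-\widetilde G_r\|\to0
\quad\hbox{for all }\bo b\in\R^p,\ t>0.
\end{equation}
An example is given by the independent variables
\begin{equation}\label{e:example}
\log s\sim N(\lambda r^2,r^2),\qquad \bo a\sim N_p(\bo 0,e^{2r^2}\bo I_p).
\end{equation}
Indeed $\log s\sim N(-\lambda r^2,r^2)$ under $\widetilde G_r$, and the shifts
$\log t$ and $s\bo b$ are negligible, in probability, relative to the standard
deviations of $\log s$ and $\bo a$.

\section{Many Clusters Case}\label{s:many}

Let $\bo T(\bo y)=\|\bo y\|^{-\lambda}\bo S(\bo y)$, with
$\bo T(\bo 0)=\bo 0$, and write $\bo T_{ij}=\bo T(\eps_i-\eps_j)$ for
independent errors $\eps_1,\eps_2,\ldots$ If $p>2\lambda$, the constants
$$
A=E\{\bo L(\eps_1)'\bo T_{12}\},\qquad
B=E(\bo T_{12}'\bo T_{12}),\qquad
C=E(\bo T_{12}'\bo T_{13})
$$
are finite because $f$ is bounded, and $C=E\|E(\bo T_{12}\mid\eps_1)\|^2\ge0$.
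Define
\begin{equation}\label{e:eff}
w(m)=\frac{A}{B+(m-2)C},\qquad e(m)=\frac{mA^2}{p\{B+(m-2)C\}}.
\end{equation}
If $p\le2\lambda$, put $e(m)=0$. With $\bar\del_k$ the cluster average of the
$\del_{ki}$, let
$$
I=\lim_{d\to\infty}\frac1n\sum_{k=1}^d e(m_k)\sum_{i=1}^{m_k}
\|\del_{ki}-\bar\del_k\|^2 .
$$

\subsection{Testing}

For $p>2\lambda$, consider the cluster statistics
\begin{equation}\label{e:U}
U_k=w(m_k)\sum_i\del_{ki}'\sum_j\bo T(\bo y_{ki}-\bo y_{kj})
\end{equation}
and the test that rejects when
\begin{equation}\label{e:test}
\sum_kU_k>z_\alpha\max\Big\{\Big(\sum_kU_k^2\Big)^{1/2},\,d^{1/4}\Big\}.
\end{equation}
For $\lambda=0$ the inner sum in (\ref{e:U}) is $m_k$ times the spatial rank
of $\bo y_{ki}$ within its cluster. With equal cluster sizes the weights can
be dropped, and the test does not involve $f$. For $p=1$ we have $B=1$ and
$C=1/3$, so the weights are proportional to van Elteren's $1/(m_k+1)$.

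Let $\beta_d(G)$ be the supremum of the power at (\ref{e:alt}) over all valid
tests. These tests may depend on $f$, $G$ and $\bs\Delta_0$.

\begin{result}\label{r:main}
Let $p\ge1$ and $\lambda\in\{0,1\}$, and let Assumption~\ref{a:alt} hold.
\begin{itemize}
\item[(i)] For every $G$,
$\ \liminf_{d\to\infty}\beta_d(G)\ge\Phi(\sqrt I-z_\alpha)$.
\item[(ii)] For every diffuse sequence $G_r$,
$$\lim_{r\to\infty}\ \limsup_{d\to\infty}\ \beta_d(G_r)=\Phi(\sqrt I-z_\alpha).$$
\end{itemize}
If $\lambda=0$ and $I>0$, the rank test (\ref{e:test}) has limiting size at
most $\alpha$ and limiting power $\Phi(\sqrt I-z_\alpha)$ for every $G$. If
$\lambda=1$ and $p\le2$, the limit in (ii) is $\alpha$.
\end{result}

The order of the limits matters. For any prescribed margin there is one
distribution $G$, not depending on $d$, at which no valid test exceeds the
bound by that margin in the limit.

For $\lambda=0$, a test that is invariant under separate changes of location
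and scale in the clusters has the same power for all $G$. Hence no valid
invariant test has limiting power above $\Phi(\sqrt I-z_\alpha)$ \emph{in the
ordinary additive mixed model}, whatever the distribution of the random
effects. This includes the normal mixed model.

\subsection{Pairwise statistics}

In this subsection we fix one layout $(m,\del_1,\ldots,\del_m)$. Write
$\bo Y=(\bo y_1,\ldots,\bo y_m)$ and
$\bo b+t\bo Y=(\bo b+t\bo y_1,\ldots,\bo b+t\bo y_m)$. Let $P_0$ be the
distribution of $\bo E=(\eps_1,\ldots,\eps_m)$ and $P_G$ that of
$\bo a+s\bo E$. A \emph{pairwise statistic} is a function of the form
$\sum_{i<j}h_{ij}(\bo y_i,\bo y_j)$.

The first step explains why spatial signs appear. Only the sum is assumed to
be equivariant, and its terms need not be.

\begin{result}\label{r:class}
Let $h$ be a pairwise statistic with locally square integrable terms. Suppose
that $h(-\bo Y)=-h(\bo Y)$ and that, for each $\bo b$ and $t>0$,
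\begin{equation}\label{e:equiv}
h(\bo b+t\bo Y)=t^{-\lambda}h(\bo Y)\quad\hbox{almost everywhere.}
\end{equation}
If $p\le2\lambda$ then $h=0$. Otherwise
\begin{equation}\label{e:form}
h(\bo Y)=\sum_{i<j}\|\bo y_i-\bo y_j\|^{-\lambda}
g_{ij}\{\bo S(\bo y_i-\bo y_j)\}
\end{equation}
for some square integrable functions $g_{ij}$ on the unit sphere.
\end{result}

\begin{proof}
Derivatives are taken in the sense of generalized functions, and $\nabla_i$ is
the gradient in $\bo y_i$. Fix $i<j$. The matrix
$\nabla_i\nabla_j'h=\nabla_i\nabla_j'h_{ij}$ depends only on
$(\bo y_i,\bo y_j)$ and is translation invariant. It therefore equals
$-\bo H(\bo y_i-\bo y_j)$, where $\bo H$ is odd and homogeneous of degree
$-\lambda-2$.

Since derivatives commute, $\partial_cH_{ab}$ is symmetric in $(a,c)$ and in
$(b,c)$, and hence in all three indices. Thus $\bo H-\bo H'$ is constant, and
it vanishes because it is odd. Two applications of the Poincar\'e lemma on
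$\R^p$ show that $\bo H$ is the Hessian of a generalized function $k_{ij}$,
which we may take odd. The Hessian of $(\bo z'\nabla+\lambda)k_{ij}(\bo z)$
is $(\bo z'\nabla+\lambda+2)\bo H=\bo 0$, so this odd function equals
$\bo b'\bo z$ for some $\bo b$. After subtracting $\bo b'\bo z/(1+\lambda)$
from $k_{ij}$, we may assume that $k_{ij}$ is homogeneous of degree
$-\lambda$.

Put $D=h-\sum_{i<j}k_{ij}(\bo y_i-\bo y_j)$. Then
$\nabla_i\nabla_j'D=\bo 0$ for $i\ne j$. Translation invariance gives
$\sum_j\nabla_jD=\bo 0$, so $\nabla_i\nabla_i'D=\bo 0$ as well. Hence $D$ is
affine. It is also odd and homogeneous of degree $-\lambda\ne1$, so $D=0$.

It remains to see that $k_{ij}$ is a function. The mixed derivatives of
$h_{ij}(\bo y,\bo z)-k_{ij}(\bo y-\bo z)$ vanish, so this difference has the
form $u(\bo y)+v(\bo z)$. Integrate over $\bo z$ against a smooth compactly
supported density. The term in $k_{ij}$ becomes smooth, and the term in
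$h_{ij}$ remains locally square integrable. Thus $u$ is locally square
integrable. The same holds for $v$, and therefore for $k_{ij}$. By homogeneity
$k_{ij}(\bo z)=\|\bo z\|^{-\lambda}g_{ij}\{\bo S(\bo z)\}$ with $g_{ij}$
square integrable. If $p\le2\lambda$, square integrability near the origin
forces $g_{ij}=0$.
\end{proof}

Let $\ell(\bo E)=\sum_i\del_i'\bo L(\eps_i)$ be the score for the shift of the
errors. Its projection onto the functions (\ref{e:form}) depends on $f$ only
through a constant factor.

\begin{result}\label{r:proj}
Assume (A1) and $p>2\lambda$. Put $\bo R_i=\sum_j\bo T_{ij}$ and
$R=\sum_i\del_i'\bo R_i$. In $L^2(P_0)$, the projection of $\ell$ onto the
functions (\ref{e:form}) is $w(m)R$. Its squared norm is
$e(m)\sum_i\|\del_i-\bar\del\|^2$.
\end{result}

\begin{proof}
The function $R=\sum_{i<j}(\del_i-\del_j)'\bo T_{ij}$ has the form
(\ref{e:form}). Fix $i<j$ and put $\bo u=\bo S(\eps_i-\eps_j)$. Let
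$\bo V_l$, $l=1,\ldots,m$, stand either for $\bo L(\eps_l)$ or for $\bo R_l$.
By orthogonal equivariance,
$$E\big(\|\eps_i-\eps_j\|^{-\lambda}\bo V_l\mid\bo u\big)=\tau_l\bo u$$
for constants $\tau_l$. Interchanging $\eps_i$ and $\eps_j$ shows that
$\tau_j=-\tau_i$ and that $\tau_l=0$ for $l\ne i,j$. Moreover
$\tau_i=E(\bo V_i'\bo T_{ij})$, which is $A$ in the first case and $B+(m-2)C$
in the second. Consequently
$$E\big[\|\eps_i-\eps_j\|^{-\lambda}\{\ell-w(m)R\}\mid\bo u\big]=0,$$
so $\ell-w(m)R$ is orthogonal to every term of (\ref{e:form}). As
$E(\bo u\bo u')=\bo I_p/p$, the squared norm of the projection is
$$w(m)E(\ell R)=\frac{w(m)A}{p}\sum_{i<j}\|\del_i-\del_j\|^2
=e(m)\sum_i\|\del_i-\bar\del\|^2.\qedhere$$
\end{proof}

By (A1), (A3) and dominated convergence, the model in which $(\bo a,s)$ is
observed along with the cluster is differentiable in quadratic mean in the
parameter $n^{-1/2}$, with score $s^{-\lambda}\ell(\bo E)$. This property
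passes to any statistic, the score being replaced by its conditional
expectation (Bickel et al.\ 1993, Appendix A.5). The score of the observed
cluster is therefore
$$\psi_G(\bo Y)=E\{s^{-\lambda}\ell(\bo E)\mid\bo a+s\bo E=\bo Y\}.$$
Let $\Pi_G$ be the projection in $L^2(P_G)$ onto the closure of the pairwise
statistics with square integrable terms.

\begin{result}\label{r:limit}
Assume (A1). For every diffuse sequence,
$$\limsup_{r\to\infty}\|\Pi_{G_r}\psi_{G_r}\|^2_{L^2(P_{G_r})}
\le e(m)\sum_i\|\del_i-\bar\del\|^2 .$$
\end{result}

\begin{proof}
Choose pairwise statistics $h_r$ with square integrable terms and norm at most
one in $L^2(P_{G_r})$, whose inner products with $\psi_{G_r}$ are within $1/r$
of $\|\Pi_{G_r}\psi_{G_r}\|$. Define
$$
\bar h_r(\bo Y)=\int s^{-\lambda}h_r(\bo a+s\bo Y)\,dG_r,\qquad
q_r(\bo Y)=\int h_r(\bo a+s\bo Y)^2\,dG_r .
$$
By (A3) and the Cauchy--Schwarz inequality, $\bar h_r^2\le q_r$. Also
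$\int q_r\,dP_0\le1$. The same argument applied to each term shows that
$\bar h_r$ is a pairwise statistic with terms in $L^2(P_0)$. By the definition
of $\psi_{G_r}$,
\begin{equation}\label{e:inner}
\int h_r\psi_{G_r}\,dP_{G_r}=\int\bar h_r\,\ell\,dP_0 .
\end{equation}

Because $P_0$ is a product measure, the pairwise statistics with terms in
$L^2(P_0)$ form a closed subspace: they are the functions whose Hoeffding
(1948) components of order three and higher vanish. Pass to a subsequence
along which the upper limit is attained and $\bar h_r$ converges weakly. The
limit $h$ is a pairwise statistic of norm at most one.

To verify (\ref{e:equiv}), fix $\bo b$ and $t$ and put
$F(\bo a,s)=s^\lambda h_r(\bo a+s\bo Y)$. The integrals of $F$ and $F^2$ with
respect to $\widetilde G_r$ are $\bar h_r(\bo Y)$ and $q_r(\bo Y)$. With
respect to $\widetilde G_r^{\bo b,t}$ they are
$t^\lambda\bar h_r(\bo b+t\bo Y)$ and $t^{2\lambda}q_r(\bo b+t\bo Y)$. Hence
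$$
\big|t^\lambda\bar h_r(\bo b+t\bo Y)-\bar h_r(\bo Y)\big|^2
\le\|\widetilde G_r^{\bo b,t}-\widetilde G_r\|\,
\big\{q_r(\bo Y)+t^{2\lambda}q_r(\bo b+t\bo Y)\big\}.
$$
The density $f$ is bounded away from zero on compact sets, so the Lebesgue
integral of the expression in braces over a compact set is bounded in $r$. By
(\ref{e:diffuse}), the difference on the left tends to zero locally in $L^2$.
Thus $h$ satisfies (\ref{e:equiv}).

Since $\ell$ is odd and $P_0$ is symmetric, we may replace $h$ by its odd part
without changing $\int h\ell\,dP_0$ or increasing the norm.
Results~\ref{r:class} and~\ref{r:proj} now bound the limit of
(\ref{e:inner}) as claimed.
\end{proof}

\subsection{The power envelope}\label{s:proof}

\begin{proof}[Proof of Result~\ref{r:main}]
\emph{Upper bound.} Fix $G$. For each of the finitely many layouts put
$g=\psi_G-\Pi_G\psi_G$. This function is orthogonal to all bounded functions
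of two observations. The signed measure $(1+n^{-1/2}g)P_G$ therefore has mass
one and the same pairwise marginals as $P_G$. Its negative part has mass at
most
$$n^{-1}E\big(g^2\,1\{|g|>\sqrt n\}\big)=o(1/n).$$

We turn these signed measures into a null distribution. Extend every cluster
to $\bar m$ members under $P_G$, with $g$ depending only on the original
members. Let $N$ be the sum, over all layouts and all permutations of the
$\bar m$ coordinates, of the permuted negative parts. Then $N$ is exchangeable,
$\|N\|=o(1/n)$, and for each layout
$$Q=\frac{(1+n^{-1/2}g)P_G+N}{1+\|N\|}$$
is a probability measure. Discard the added members. All remaining pairs have
one distribution, which does not depend on the layout. Independent clusters
drawn from these measures thus satisfy (D1)--(D3).

The measure $Q$ is within $o(1/n)$ of $(1+n^{-1/2}g)_+P_G$ in total variation.
Using $|(1+x)_+^{1/2}-1|\le|x|$ and dominated convergence, we see that it is
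differentiable in quadratic mean with score $g$. The alternative has score
$\psi_G$. By local asymptotic normality (van der Vaart 1998, Lemma 25.14),
applied to the clusters of each layout, the log likelihood ratio of the
alternative to this null distribution converges to $N(-I_G/2,I_G)$ under the
latter and to $N(I_G/2,I_G)$ under the former. Here
$$I_G=\lim\frac1n\sum_k\|\Pi_G\psi_{G,k}\|^2$$
and $\psi_{G,k}$ is the score for the layout of cluster $k$. The
Neyman--Pearson lemma gives
$\limsup_d\beta_d(G)\le\Phi(\sqrt{I_G}-z_\alpha)$. By Result~\ref{r:limit},
$\limsup_rI_{G_r}\le I$.

\emph{Attainment.} If $I=0$, use the constant test $\alpha$. Let $I>0$. If
$\lambda=1$, replace $\bo T(\bo y)$ in (\ref{e:U}) by
$\bo T(\bo y)1\{\|\bo y\|>\eta\}$ for a fixed $\eta>0$. In both cases the
$U_k$ are uniformly bounded. Under (D1)--(D3) they are independent with mean
zero, because $\bo y_{ki}-\bo y_{kj}$ is symmetric.

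Take any sequence of null distributions and put $v_d=\sum_kE(U_k^2)$. Along a
subsequence on which $v_d$ is bounded, the probability of (\ref{e:test}) tends
to zero by Chebyshev's inequality. Along one on which $v_d\to\infty$, we have
$\sum U_k^2/v_d\to1$ in probability, and $\sum U_k/\sqrt{v_d}$ is
asymptotically standard normal by Lindeberg's theorem. So the size $\alpha_d$
satisfies $\limsup\alpha_d\le\alpha$. Multiplying the test by
$\alpha/\max(\alpha,\alpha_d)$ makes it valid and leaves its limiting power
unchanged.

Without truncation, $U_k=s_k^{-\lambda}w(m_k)R$ under $P_G$. By (A3) and
Result~\ref{r:proj}, both $n^{-1}\sum E(U_k^2)$ and
$n^{-1}\sum E(U_k\psi_{G,k})$ converge to $I$. With truncation, their limits
tend to $I$ as $\eta\to0$. Le Cam's third lemma now gives limiting power
$\Phi(\sqrt I-z_\alpha)$ for $\lambda=0$, and limiting power arbitrarily close
to this value for $\lambda=1$. This proves (i), and with the upper bound it
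proves (ii).
\end{proof}

The null distributions used for the upper bound are contiguous to the mixed
model without treatment effects. The bound therefore also applies to tests
that keep their asymptotic level only along contiguous null sequences.

\section{Few Clusters Case}\label{s:few}

In this section $d$ is fixed, and diffuse sequences are those for $\lambda=0$.

\subsection{Shapes allowed by the null hypothesis}

By the shape of a cluster we mean its configuration up to location and scale.
Under (D2), the signs $\bo S(\bo y_i-\bo y_j)$ have the same distribution for
all $i\ne j$. Up to an arbitrarily small probability, this is the only
restriction on the shape.

\begin{result}\label{r:shape}
Let $\bo V=(\bo v_1,\ldots,\bo v_m)$ be random, with almost surely distinct
points. Let $\eta$ be the largest total variation norm of the difference
between the distributions of $\bo S(\bo v_i-\bo v_j)$ for two ordered pairs.
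Let $P_r$ be the distribution of $\bo a+s\bo V$, where $(\bo a,s)\sim G_r$ is
independent of $\bo V$ and $G_r$ is diffuse. Then there are pairwise
exchangeable distributions $Q_r$ and numbers $\kappa_r\ge0$ with
$$Q_r\ge\frac{P_r}{1+\kappa_r},\qquad
\limsup_{r\to\infty}\kappa_r\le m!\,m^2\eta .$$
In particular, $\|Q_r-P_r\|\to0$ if $\eta=0$.
\end{result}

\begin{proof}
Write $(\bo v_i,\bo v_j)=(\bo b+t\bo u,\bo b)$ with
$\bo u=\bo S(\bo v_i-\bo v_j)$. The corresponding pair in $\bo a+s\bo V$ is
$(\bo a^*+s^*\bo u,\bo a^*)$, where $(\bo a^*,s^*)=(\bo a+s\bo b,st)$.
Condition on $\bo V$ and apply (\ref{e:diffuse}) and dominated convergence.
The distribution of this pair is then seen to be within $o(1)$ of that of
$(\bo a+s\bo u,\bo a)$. Thus any two pairwise marginals of $P_r$ differ by at
most $\eta_r=\eta+o(1)$.

Let $\bar P_r$ be the average of $P_r$ over all permutations of the
coordinates. Let $D_{ij}$ and $D_i$ be the marginals of $\bar P_r-P_r$ on the
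indicated coordinates. They have mass zero and norm at most $\eta_r$. With
$\pi$ the standard normal distribution on $\R^p$, define
$$D=\sum_{i<j}D_{ij}\otimes\pi^{m-2}-(m-2)\sum_iD_i\otimes\pi^{m-1},$$
where the factors $\pi$ occupy the remaining coordinates. The $(i,j)$ marginal
of the first sum is $D_{ij}+(m-2)(D_i\otimes\pi+\pi\otimes D_j)$, so that of
$D$ is $D_{ij}$. Hence $P_r+D$ has the pairwise marginals of $\bar P_r$.

The measure $D$ has mass zero and norm at most $2m^2\eta_r$, so its negative
part has mass at most $m^2\eta_r$. Let $N$ be the sum of the $m!$ permuted
copies of that part, and let $\kappa_r=\|N\|$. Then $N$ is exchangeable and
$D+N\ge0$. The measure $Q_r=(P_r+D+N)/(1+\kappa_r)$ has the stated properties.
\end{proof}

A uniformly random orthogonal transformation of any fixed configuration of
distinct points has $\eta=0$. A pairwise exchangeable cluster can therefore
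consist of two completely separated groups with probability arbitrarily close
to one.

\subsection{Permutation tests}

Let all clusters have the same even size $m$, with half of the members in each
of two groups, coded by $\xi_i=\pm1$. With unit weights and scores
$\hat{\bo T}_{ki}$, the statistic in Result 4.1 of NLOP reduces to
$$
Q^2=\frac{m-1}{m}\,\bo v'\bo M^{-1}\bo v,\qquad
\bo v=\sum_{k,i}\xi_i\hat{\bo T}_{ki},\qquad
\bo M=\sum_{k,i}(\hat{\bo T}_{ki}-\bar{\bo T}_k)(\hat{\bo T}_{ki}-\bar{\bo T}_k)',
$$
where $\bar{\bo T}_k$ is the cluster average. Their acceptable permutations
amount here to rearranging the labels within clusters. The permutation test
rejects when the proportion of rearrangements giving at least the observed
$Q^2$ is at most $\alpha$.

\begin{result}\label{r:perm}
Let $p\ge2$, and consider this balanced design.
\begin{itemize}
\item[(i)] For the identity score, if $m\ge p+2$ and
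$\binom{m}{m/2}\ge2/\alpha$, the permutation test has size one for every
$d\ge1$.
\item[(ii)] For the spatial rank score computed from the pooled sample, the
size tends to one as $m\to\infty$, uniformly in $d\ge1$.
\end{itemize}
\end{result}

\begin{proof}
Fix distinct points $\bo z_1,\ldots,\bo z_m$ and let
$\bo y_{ki}=\bo a_k+s_k\bo O_k\bo z_i$. The $\bo O_k$ are independent uniform
orthogonal matrices, and the $(\bo a_k,s_k)$ follow (\ref{e:example}) with
$\lambda=0$. By Result~\ref{r:shape}, for fixed $m$ and $d$ the distribution
of the data is within $o(1)$ of a null distribution as $r\to\infty$. It
suffices to find the limiting rejection probability in this model.

(i) Let the matrix with rows $\bo z_i'$ have first column
$\bs\xi=(\xi_1,\ldots,\xi_m)'$. Choose the other columns to be centered and in
general position. Since $2\le p\le m-2$, the rows are distinct, the rank is
$p$, and the column space contains no vector with entries $\pm1$ other than
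$\pm\bs\xi$.

As $r\to\infty$, the largest $s_k$ exceeds all the others by a factor that
tends to infinity in probability. For every rearrangement, $Q^2$ is therefore
within $o_P(1)$ of its value for that cluster alone. This value is $(m-1)/m$
times the squared norm of the projection of the cluster's label vector onto
the column space, and only $\pm\bs\xi$ maximize it. With probability tending
to one, the $p$-value is thus at most $2/\binom{m}{m/2}\le\alpha$.

(ii) Let $m>p$ and put $\bo r_i=\sum_j\bo S(\bo z_i-\bo z_j)$. Choose points
that affinely span $\R^p$ and form two tight clumps according to $\xi_i$, so
that $\|\sum\xi_i\bo r_i\|\ge m^2/3$. The $\bo r_i$ sum to zero. They span
$\R^p$, because
$$\sum_i\bo r_i\bo z_i'
=\sum_{i<j}\frac{(\bo z_i-\bo z_j)(\bo z_i-\bo z_j)'}{\|\bo z_i-\bo z_j\|}$$
is positive definite.

As $r\to\infty$, the diameters of the clusters become negligible compared with
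the distances between them. Hence
$n(\hat{\bo T}_{ki}-\bar{\bo T}_k)=\bo O_k\bo r_i+o_P(1)$. Since
$\sum\|\bo r_i\|^2\le m^3$, the limit of $Q^2$ is at least
$$\frac m{18}\cdot\frac{\|\bo u_1+\cdots+\bo u_d\|^2}{d},$$
where the $\bo u_k$ are independent and uniform on the sphere. The second
factor has no atom at zero for any $d$, and it converges in distribution to
$\chi^2_p/p$. It is therefore bounded away from zero in probability, uniformly
in $d$. The permutation mean of $Q^2$ is $p$, so the $p$-value is at most
$p/Q^2$ by Markov's inequality. Letting $m\to\infty$ completes the proof.
\end{proof}

These tests remain exact if whole clusters are exchangeable, or if treatments
are randomized within clusters and have no effect on any response.
Result~\ref{r:perm} shows that (D2) cannot take the place of such a condition.

\subsection{Large clusters}

Keep the balanced design, and consider the fixed alternatives
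\begin{equation}\label{e:fixed}
\bo y_{ki}=\bo a_k+s_k(\eps_{ki}+\xi_i\bs\theta/2),\qquad\bs\theta\ne\bo 0.
\end{equation}
Let $\nu$ be the density of $\bo S(\eps_1-\eps_2+\bs\theta)$ with respect to
the uniform distribution $\sigma$ on the sphere, and put
$$\mu(\bo u)=\max\{\nu(\bo u),\nu(-\bo u),1\},\qquad\Lambda=\int\mu\,d\sigma.$$
We have $\Lambda>1$, because
$E\{\bs\theta'\bo S(\eps_1-\eps_2+\bs\theta)\}>0$.

\begin{result}\label{r:large}
Assume (A1). Let $\beta^*_{m,d}$ be the supremum over valid tests of the
infimum over $G$ of the power at (\ref{e:fixed}). Then
$\beta^*_{m,d}\le\min(1,\alpha\Lambda^d)$ for all $d$ and all even $m$, and
$$\lim_{m\to\infty}\beta^*_{m,d}=\min(1,\alpha\Lambda^d).$$
\end{result}

\begin{proof}
In the manner of Bahadur and Savage (1956), we make the alternative a
component of a null mixture. Let $\bo u$ and $\bo w$ be independent, with
densities $(\mu-\nu)/(\Lambda-1)$ and $(\mu-1)/(\Lambda-1)$. For small
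$\gamma>0$, consider the configuration with points
$\xi_i\bo u/2+\gamma i\bo w$, $i=1,\ldots,m$. Signs within a group equal
$\pm\bo w$, and $\bo w$ is symmetric. A sign with $\xi_i=1$ and $\xi_j=-1$
equals $\bo S\{\bo u+\gamma(i-j)\bo w\}$. Given $\bo w$, it is the image of
$\bo u$ under a diffeomorphism of the sphere that tends smoothly to the
identity as $\gamma\to0$. Its distribution therefore converges to that of
$\bo u$ in total variation.

Let $\bo V$ have the points $\eps_i+\xi_i\bs\theta/2$ with probability
$1/\Lambda$, and let it be the above configuration otherwise. As $\gamma\to0$,
the distributions of all its pairwise signs converge to the symmetric density
$\mu/\Lambda$. By Result~\ref{r:shape}, for every $\kappa>0$ there are a $G$
and a pairwise exchangeable distribution which dominates
$\{(1+\kappa)\Lambda\}^{-1}$ times the cluster distribution (\ref{e:fixed}).
A valid test has power at most $\alpha(1+\kappa)^d\Lambda^d$ at this $G$. This
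proves the upper bound.

For the converse, partition the sphere into sets $K_1,K_2,K_3$ on which
$\mu(\bo u)$ equals $\nu(\bo u)$, $\nu(-\bo u)$ and $1$, respectively. Call an
ordered pair $i\ne j$ of type 1, 2 or 3 according as $\xi_i>\xi_j$,
$\xi_i<\xi_j$ or $\xi_i=\xi_j$. For $m\ge4$, let $W_k$ be the sum over
$l=1,2,3$ of the proportion of pairs of type $l$ with
$\bo S(\bo y_{ki}-\bo y_{kj})\in K_l$. Under (D2), $E(W_k)\le1$, so the test
that rejects with probability $\min(1,\alpha\prod_kW_k)$ is valid. Under
(\ref{e:fixed}), the distribution of $W_k$ does not depend on $G$, and
$W_k\to\Lambda$ in probability by the law of large numbers for
$U$-statistics. The power therefore tends to $\min(1,\alpha\Lambda^d)$.
\end{proof}

Equality of the distributions of ordered \emph{triples} removes this barrier.
Write $\bo S_{ij}=\bo S(\bo y_i-\bo y_j)$ for one cluster. Under that stronger
hypothesis,
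$$E\Big\|\sum_i\xi_i\bo S_{ij}\Big\|^2
=(m-1)E\|\bo S_{12}\|^2-(m-2)E(\bo S_{21}'\bo S_{31})\le2m,$$
and so $E\|\sum_{i,j}\xi_i\bo S_{ij}\|^2\le2m^3$. Under (\ref{e:fixed}) the
double sum is of order $m^2$. Chebyshev's inequality then gives a level
$\alpha$ test whose power tends to one as $m\to\infty$, uniformly in $G$, even
for $d=1$.

\section{Efficiency Studies}\label{s:eff}

Let the errors be standard normal, let all clusters have size $m$, and let
$\bar\del_k=\bo 0$. Then $e(m)$ is the efficiency, in the diffuse limit, of
the best valid test relative to an observer who knows all $(\bo a_k,s_k)$.
Direct integration gives
$$
A=\frac{\Gamma\{(p+1)/2\}}{\Gamma(p/2)},\ \ B=1\quad(\lambda=0);\qquad
A=\frac12,\ \ B=\frac1{2(p-2)}\quad(\lambda=1,\ p\ge3).
$$
The Hermite expansion at correlation $1/2$ gives
$$C=\frac{A^2}{p}\;{}_2F_1\Big(\frac{1+\lambda}2,\frac{1+\lambda}2;
\frac p2+1;\frac14\Big).$$
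For $p=1$ and $\lambda=0$ we recover $e(m)=3m/\{\pi(m+1)\}$, the efficiency of
Friedman's test (van Elteren and Noether 1959). Result~\ref{r:main} shows that
this classical number is an information bound.

For comparison, suppose that whole clusters are exchangeable under the null
hypothesis. One can then use
$$U_k=\sum_i\del_{ki}'\bo y_{ki}\Big/
\Big(\sum_i\|\bo y_{ki}-\bar{\bo y}_k\|^2\Big)^{(1+\lambda)/2},$$
set to zero when the denominator is small. These statistics are bounded and
have null mean zero, so the attainment argument of section~\ref{s:proof}
applies. Put $q=p(m-1)$. Polar decomposition of the centered errors in $\R^q$
shows that, as the truncation is removed, the efficiency tends to
$\{E(\chi_q)\}^2/q$ for $\lambda=0$, and to $(q-2)/q$ for $\lambda=1$ and
$q>2$.

\begin{table}[h]
\centering
\caption{Normal errors: the bound $e(m)$ under (D1)--(D3) and, in parentheses,
an efficiency attainable under exchangeability.}\label{t:eff}
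\medskip
\begin{tabular}{lccccc}
\hline
Effects & $p$ & $m=2$ & $m=3$ & $m=5$ & $m=10$\\
\hline
Proportional to scale & 2 & 0.79 (0.79) & 0.84 (0.88) & 0.88 (0.94) & 0.92 (0.97)\\
                      & 3 & 0.85 (0.85) & 0.89 (0.92) & 0.92 (0.96) & 0.95 (0.98)\\
Common shift          & 2 & 0 (0)       & 0 (0.50)    & 0 (0.75)    & 0 (0.89)\\
                      & 3 & 0.33 (0.33) & 0.42 (0.67) & 0.53 (0.83) & 0.67 (0.93)\\
\hline
\end{tabular}
\end{table}

Table~\ref{t:eff} compares the two hypotheses. The entries agree for $m=2$,
where (D2) already makes a cluster exchangeable. For larger clusters the gap
is a few percentage points when the effects are proportional to the scale. For
common shifts it is substantial in three dimensions and total in two.

Result~\ref{r:large} gives a lower bound on the number of clusters. For
univariate normal errors, $\Lambda=2\Phi(|\theta|/\sqrt2)$. To guarantee power
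$0.8$ at level $0.05$ against an effect of $0.2$ within-cluster standard
deviations, at least 27 clusters are needed, however large they are.

\section{Concluding Remarks}

Assumption (D2) is sufficient for variance calculations, but it determines
which statistics can be calibrated. When location and scale vary freely
between clusters and effects are measured on the cluster's own scale, the
usable first-order information lies in the spatial signs of pairwise
differences. Spatial ranks are then efficient at every error density
satisfying (A1). A linear change of coordinates gives the same conclusion for
elliptical errors, with signs standardized by their scatter matrix.

The bounds are worst-case statements about the cluster effects. At a given
$G$, and in particular when the scale is constant, tests that use information
about scale across clusters may do better. We have not determined the rate at
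which $I_G$ approaches $I$. The envelope in Result~\ref{r:main} is pointwise in
$\bs\Delta_0$, and we make no claim that a quadratic form in the ranks is
maximin over unknown directions. The efficiency bound under equal
distributions of triples also remains to be found.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bahadur, R. R., and Savage, L. J. (1956), ``The Nonexistence of Certain
Statistical Procedures in Nonparametric Problems,'' \emph{Annals of
Mathematical Statistics}, 27, 1115--1122.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993),
\emph{Efficient and Adaptive Estimation for Semiparametric Models}, Baltimore:
Johns Hopkins University Press.

Bickel, P. J., Ritov, Y., and Wellner, J. A. (1991), ``Efficient Estimation of
Linear Functionals of a Probability Measure $P$ With Known Marginal
Distributions,'' \emph{Annals of Statistics}, 19, 1316--1346.

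Bondar, J. V., and Milnes, P. (1981), ``Amenability: A Survey for Statistical
Applications of Hunt--Stein and Related Conditions on Groups,''
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 57,
103--128.

Chung, E., and Romano, J. P. (2013), ``Exact and Asymptotically Robust
Permutation Tests,'' \emph{Annals of Statistics}, 41, 484--507.

Datta, S., and Satten, G. A. (2005), ``Rank-Sum Tests for Clustered Data,''
\emph{Journal of the American Statistical Association}, 100, 908--915.

Feng, L., Liu, B., and Ma, Y. (2021), ``An Inverse Norm Sign Test of Location
Parameter for High-Dimensional Data,'' \emph{Journal of Business \& Economic
Statistics}, 39, 807--815.

Friedman, M. (1937), ``The Use of Ranks to Avoid the Assumption of Normality
Implicit in the Analysis of Variance,'' \emph{Journal of the American
Statistical Association}, 32, 675--701.

Hansen, B. E., and Lee, S. (2019), ``Asymptotic Theory for Clustered
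Samples,'' \emph{Journal of Econometrics}, 210, 268--290.

Hoeffding, W. (1948), ``A Class of Statistics With Asymptotically Normal
Distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

Janson, S. (1988), ``Some Pairwise Independent Sequences for Which the Central
Limit Theorem Fails,'' \emph{Stochastics}, 23, 439--448.

Kojevnikov, D., and Song, K. (2023), ``Some Impossibility Results for
Inference With Cluster Dependence With Large Clusters,'' arXiv:2109.03971.

Larocque, D. (2003), ``An Affine-Invariant Multivariate Sign Test for Cluster
Correlated Data,'' \emph{Canadian Journal of Statistics}, 31, 437--455.

Larocque, D., Nevalainen, J., and Oja, H. (2007), ``A Weighted Multivariate
Sign Test for Cluster-Correlated Data,'' \emph{Biometrika}, 94, 267--283.

Lehmann, E. L., and Romano, J. P. (2005), \emph{Testing Statistical
Hypotheses} (3rd ed.), New York: Springer.

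M\"ott\"onen, J., H\"usler, J., and Oja, H. (2003), ``Multivariate
Nonparametric Tests in a Randomized Complete Block Design,'' \emph{Journal of
Multivariate Analysis}, 85, 106--129.

Nevalainen, J., Larocque, D., Oja, H., and P\"orsti, I. (2010),
``Nonparametric Analysis of Clustered Multivariate Data,'' \emph{Journal of
the American Statistical Association}, 105, 864--872; arXiv:1803.00293.

Rosner, B., Glynn, R. J., and Lee, M.-L. T. (2003), ``Incorporation of
Clustering Effects for the Wilcoxon Rank Sum Test: A Large-Sample Approach,''
\emph{Biometrics}, 59, 1089--1098.

van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge:
Cambridge University Press.

van Elteren, P. (1960), ``On the Combination of Independent Two-Sample Tests
of Wilcoxon,'' \emph{Bulletin of the International Statistical Institute}, 37,
351--361.

van Elteren, P., and Noether, G. E. (1959), ``The Asymptotic Efficiency of the
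$\chi_r^2$-Test for a Balanced Incomplete Block Design,'' \emph{Biometrika},
46, 475--477.

\endgroup
\end{document}
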